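# A shifted exchange method for semi-infinite programming under Hölder error bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exchange method for nonconvex semi-infinite programming solves the KKT system of a finite subproblem and then adds a violated constraint. Its limit points are KKT points if the multipliers stay bounded, as they do under the Mangasarian–Fromovitz constraint qualification. We show that this conclusion can fail under a linear error bound, and we restore it by shifting the right-hand side of the subproblem. For constraints with Lipschitz gradients, a limit point of the outer iterates of the shifted method has no feasible descent direction whenever a local error bound with exponent $\gamma>1/2$ holds there. It is then a KKT point under Guignard's constraint qualification. The result fails for $\gamma=1/2$. We also consider methods that start at a feasible point and learn the constraints from a most-violated-constraint oracle. For $n$ variables, $\gamma\in[1/2,1]$, fixed sufficiently large problem constants and a fixed small accuracy, the optimal number of oracle calls is $\exp\Theta(\min\{n,1/(2\gamma-1)\})$.

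*Keywords:* Semi-infinite programming; KKT system; Exchange method; Error bound; Oracle complexity

## 1. Introduction

This paper is concerned with the semi-infinite programming (SIP) problem

$$\min f(x)\quad\text{s.t.}\quad g(x,t)\le 0,\quad t\in T. \tag{1}$$

Here $f:\mathbb R^n\to\mathbb R$ is continuously differentiable, $T\subset\mathbb R^m$ is nonempty and compact, and $g$ and $\nabla_xg$ are continuous on $\mathbb R^n\times T$. The feasible set $\mathcal F$ is assumed nonempty. We write

$$\varphi(x)=\max_{t\in T}g(x,t),\qquad d(x)=\operatorname{dist}(x,\mathcal F),\qquad T(x)=\{t\in T:g(x,t)=0\}.$$

Further, $a_+=\max\{a,0\}$, and $B(x,s)$ is the closed Euclidean ball.

A point $x^*\in\mathcal F$ is a *KKT point* if

$$\nabla f(x^*)+\sum_{i=1}^p u_i\nabla_xg(x^*,t_i)=0,\qquad u_i>0,\quad t_i\in T(x^*), \tag{2}$$

for some $p\le n$. Equivalently, $-\nabla f(x^*)$ lies in the convex cone $K(x^*)$ generated by the active gradients.

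Two other cones will be needed [13, Chapter 6]. The regular normal cone $\widehat N(x)$ consists of the vectors $w$ with $\langle w,y-x\rangle\le o(\|y-x\|)$ for $y\in\mathcal F$. The limiting normal cone $N(x)$ consists of the limits of regular normals at feasible points tending to $x$. Always $K(x)\subset\widehat N(x)\subset N(x)$.

We call $x^*$ *M-stationary* if $-\nabla f(x^*)\in N(x^*)$, and *B-stationary* if $-\nabla f(x^*)\in\widehat N(x^*)$. B-stationarity means that no tangent direction to $\mathcal F$ is a descent direction. Guignard's constraint qualification (GCQ) is the equality $K(x^*)=\widehat N(x^*)$.

The classical exchange method goes back to Blankenship and Falk [2]. In the form studied by Wu, Li, Qi and Zhou [1], it computes a KKT point $x^k$ of the problem with a finite index set $T_k$, and then adds to $T_k$ a solution of

$$\max_{t\in T}g(x^k,t). \tag{3}$$

Theorem 2.1 of [1] asserts that every limit point solves (2). Its proof takes a weakly convergent subsequence of the multiplier measures, and so tacitly requires bounded multipliers. This is guaranteed by the Mangasarian–Fromovitz constraint qualification (MFCQ).

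Later results rest on the same hypotheses. Seidel and Küfer [3, Theorem 3.6] treat an accelerated variant under MFCQ and the reduction ansatz. Bigi and Tomassini [4, Proposition 7 and Theorem 9] allow nonsmooth data and a penalty term. They assume bounded multipliers, bounded penalty parameters, or a nonsmooth form of MFCQ.

More is known for finitely many constraints. Limits of approximate KKT points are KKT points under the cone-continuity property [6]. Andreani, Haeser, Prado and Secchin [5] proved that augmented Lagrangian multipliers are bounded under the local error bound

$$d(x)\le\kappa\,\varphi(x)_+^{\gamma}\qquad\text{for }x\text{ near }x^* \tag{4}$$

with $\gamma=1$, and that no weaker constraint qualification guarantees this. For SIP problems with $g$ concave in $t$, Melcher and Yazdandoost Hamedani [7] bound the cost of making the KKT residuals small under a Łojasiewicz condition. Small residuals alone do not imply that a limit point is stationary; see Example 6.2.

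In this paper we go beyond the range in which multipliers are bounded. We replace the constraints of the subproblem by $g(x,t)\le\eta_k$, where $\eta_k\downarrow0$, and accept an arbitrary approximate KKT point of it. Suppose that the constraint gradients are Lipschitz. Then a limit point of the outer iterates is M-stationary if $d^2=o(\varphi)$ there, and B-stationary under a Dini form of this condition. The Dini form holds if (4) holds with any $\gamma>1/2$. Examples show that both conditions are sharp, and that without the shift the conclusion fails even for $\gamma=1$. To our knowledge, the results for $\gamma<1$ are new also for finite $T$. We further prove, in an oracle model, that $1/2$ is the exact threshold for dimension-free complexity of any method.

Several ideas come from earlier work. Placing multipliers only on violated constraints is a feature of exterior penalty methods, exploited in [9]. Growth has been compared with weak convexity to exclude spurious stationary points of a single function in [10] and, with Hölder exponents, in [11]. Lemma 2.3 and Example 6.3 adapt classical arguments on second differences [12].

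Section 2 states the method and the main theorem. Section 3 shows how to solve the subproblem, and section 4 gives a convergence rate. Section 5 contains a dimension-free variant and the lower bound. The examples are in section 6, and section 7 concludes.

## 2. The basic algorithm and its convergence

For a finite set $S\subset T$ and $\eta>0$, consider

$$\min f(x)\quad\text{s.t.}\quad g(x,t)\le\eta,\quad t\in S. \tag{5}$$

We solve its KKT system in the following approximate sense:

$$\begin{aligned}&\Big\|\nabla f(x)+\sum_{t\in S}u_t\nabla_xg(x,t)\Big\|\le\epsilon,\\ &u_t\ge0,\qquad g(x,t)\le2\eta,\qquad u_t=0\ \text{ if }\ g(x,t)<\eta\qquad(t\in S).\end{aligned} \tag{6}$$

Every KKT point of (5) satisfies (6). No minimality is required.

**ALGORITHM 2.1**

*Initial.* Choose $\eta_k>0$ and $\epsilon_k\ge0$, both tending to zero, and a finite set $S\subset T$. Let $k=0$.

*Step 1.* Find a solution $(x,u)$ of (6) with $\eta=\eta_k$ and $\epsilon=\epsilon_k$.

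*Step 2.* If some $t\in T$ has $g(x,t)>3\eta_k$, add such a $t$ to $S$ and go to Step 1.

*Step 3.* Set $(x^k,u^k,T_k)=(x,u,S)$. Keep $S$, or replace it by any finite subset of $T$. Set $k:=k+1$ and go to Step 1.

We call the points of Step 1 *trial points* and the $x^k$ *outer iterates*.

**LEMMA 2.1** *If the trial points for a given $k$ are bounded, then Step 3 is reached after finitely many of them.*

*Proof* Otherwise there are trial points $z^i$ and added indices $t^i$ with $g(z^j,t^i)\le2\eta_k$ and $g(z^i,t^i)>3\eta_k$ for all $j>i$. Since $g$ is uniformly continuous on compact sets, $\{z^i\}$ has no convergent subsequence. This contradicts boundedness. ■

Fix $x^*\in\mathcal F$ and a ball $U$ centred at $x^*$. A *modulus* is a function $\omega(r)=r\,\omega_0(r)$, with $\omega_0$ continuous, concave and nondecreasing on $[0,\infty)$ and $\omega_0(0)=0$, such that

$$g(y,t)\ge g(x,t)+\langle\nabla_xg(x,t),y-x\rangle-\omega(\|y-x\|),\qquad x,y\in U,\ t\in T. \tag{7}$$

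A modulus always exists: take for $\omega_0$ a concave modulus of continuity of $\nabla_xg$ on $U\times T$. We may take $\omega=0$ for convex constraints, and $\omega(r)=Lr^2/2$ for $L$-Lipschitz gradients. Note that $\omega(\lambda r)\le\lambda^2\omega(r)$ for $\lambda\ge1$, and $\omega(\lambda r)\le\lambda\omega(r)$ for $0\le\lambda\le1$.

**CONDITION A1** For some modulus, $\omega(d(x))/\varphi(x)\to0$ as $x\to x^*$ with $x\notin\mathcal F$.

**CONDITION A2** There are a modulus $\omega$ and a nondecreasing function $\beta:(0,s_0]\to[0,\infty)$ with $\int_0^{s_0}\beta(s)\,ds/s<\infty$ such that

$$x\in U,\quad 0<s\le s_0,\quad\varphi(x)\le\omega(s)\quad\Longrightarrow\quad d(x)\le s\beta(s).$$

Condition A2 implies A1. This is trivial if $\omega=0$. Otherwise, given an infeasible $x$ near $x^*$, choose $s$ with $\omega(s)=\varphi(x)$. Then $\omega(d(x))\le\beta(s)\varphi(x)$, and $\beta(s)\to0$ as $x\to x^*$.

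The conditions hold in the following cases.

- For convex constraints, A2 holds with $\omega=\beta=0$.
- If $\omega(r)=Lr^{1+\nu}$ with $0<\nu\le1$, and (4) holds with $\gamma>1/(1+\nu)$, then A2 holds with $\beta(s)=\kappa L^\gamma s^{\gamma(1+\nu)-1}$. For Lipschitz gradients the requirement is $\gamma>1/2$.
- If (4) holds with $\gamma=1$, as it does under MFCQ, then A1 holds because $\omega(d)/\varphi\le\kappa\,\omega_0(d)$.

The next lemma produces normals to $\mathcal F$ without any reference to multipliers.

**LEMMA 2.2** *Let $x,v\in\mathbb R^n$, $s>0$ and $\alpha\ge0$. Suppose that $d(x)\le s/2$ and that $\langle v,y-x\rangle\le\alpha s$ for all $y\in\mathcal F\cap B(x,s)$. Then there are $y\in\mathcal F\cap B(x,s)$ and $w\in\widehat N(y)$ with*

$$\|w-v\|\le4\big(\alpha+\|v\|\,d(x)/s\big).$$

*Proof* Put $b=\alpha s+\|v\|d(x)$. If $v=0$, take a feasible point nearest to $x$ and $w=0$. If $v\ne0$ and $b=0$, take $y=x$ and $w=v$. Otherwise $b>0$, and we minimize

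$$q(y)=2bs^{-2}\|y-x\|^2-\langle v,y-x\rangle$$

over $\mathcal F\cap B(x,s)$. At a feasible point nearest to $x$ we have $q\le b/2+\|v\|d(x)$. At feasible points with $\|y-x\|=s$ we have $q\ge2b-\alpha s=b+\|v\|d(x)$. Hence a minimizer $y$ lies in the open ball. Thus $w=-\nabla q(y)\in\widehat N(y)$, and $\|w-v\|\le4b/s$. ■

**LEMMA 2.3** *Under Condition A2, $N(x^*)=\widehat N(x^*)$.*

*Proof* For small $r$ let $E(r)=2\sum_{j\ge0}\beta((3/4)^jr)$. This function is nondecreasing and is at most a constant times $\int_0^{4r/3}\beta(s)\,ds/s$. So $E(r)\to0$ as $r\downarrow0$.

Let $a\ne b_0$ be feasible points close to $x^*$. Given $b_j\in\mathcal F$, put $r_j=\|b_j-a\|$ and $c_j=(a+b_j)/2$. Let $b_{j+1}$ be a feasible point nearest to $c_j$. Adding the inequalities (7) for $x=c_j$ and $y=a,b_j$ gives $\varphi(c_j)\le\omega(r_j/2)$. Therefore

$$\|b_{j+1}-c_j\|\le\tfrac12r_j\,\beta(r_j/2)\le\tfrac14r_j .$$

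It follows that $r_j/4\le r_{j+1}\le3r_j/4$. In particular, all these points stay in $B(a,r_0)\subset U$.

The unit vectors $e_j=(b_j-a)/r_j$ satisfy $\|e_{j+1}-e_j\|\le2\beta(r_j/2)$. Hence $\|e_j-e_0\|\le E(r_0)$ for all $j$. For $w\in\widehat N(a)$ we have $\limsup_j\langle w,e_j\rangle\le0$, and so

$$\langle w,b_0-a\rangle\le\|w\|\,r_0E(r_0).$$

Now fix $b_0\neq x^*$, and let $a\to x^*$ and $w\to v\in N(x^*)$. We obtain $\langle v,b_0-x^*\rangle\le\|v\|\,\|b_0-x^*\|\,E(2\|b_0-x^*\|)$. Thus $v\in\widehat N(x^*)$. ■

We can now prove the main theorem.

**THEOREM 2.1** *Let $x^*$ be the limit of a subsequence of the outer iterates of Algorithm 2.1. Then $x^*\in\mathcal F$, and the following hold.*

*(i) Under Condition A1, $x^*$ is M-stationary.*

*(ii) Under Condition A2, $x^*$ is B-stationary, and it is a KKT point if GCQ also holds at $x^*$. This applies in particular if the gradients $\nabla_xg(\cdot,t)$ are Lipschitz near $x^*$, uniformly in $t$, and (4) holds with $\gamma>1/2$.*

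*(iii) If (4) holds with $\gamma=1$, then $x^*$ is a KKT point, and $\limsup\|u^k\|_1\le3\kappa\|\nabla f(x^*)\|$ along the subsequence.*

*Proof* All limits are taken along the subsequence. Since $\varphi(x^k)\le3\eta_k$, the point $x^*$ is feasible. Put

$$d_k=d(x^k),\qquad v^k=\sum_{t\in T_k}u^k_t\nabla_xg(x^k,t).$$

Then $d_k\to0$ and $v^k\to-\nabla f(x^*)$. If $u^k_t>0$, then $g(x^k,t)\ge\eta_k$. So for large $k$, inequality (7) yields

$$\langle v^k,y-x^k\rangle\le\|u^k\|_1\big(\omega(\|y-x^k\|)-\eta_k\big),\qquad y\in\mathcal F\cap U. \tag{8}$$

(i) Fix $R\ge2$. We claim that for large $k$ there are $y^k\in\mathcal F$ and $w^k\in\widehat N(y^k)$ with

$$\|y^k-x^k\|\le Rd_k,\qquad\|w^k-v^k\|\le4\|v^k\|/R .$$

If $u^k=0$, take a nearest feasible point and $w^k=0$. If $u^k\neq0$, then $x^k$ is infeasible, and A1 gives, for large $k$,

$$\omega(Rd_k)\le R^2\omega(d_k)\le\varphi(x^k)/3\le\eta_k .$$

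The right side of (8) is then nonpositive on $\mathcal F\cap B(x^k,Rd_k)$, however large $u^k$ may be. Lemma 2.2 with $\alpha=0$ and $s=Rd_k$ proves the claim.

Any limit point of $\{w^k\}$ lies in $N(x^*)$ and within $4\|\nabla f(x^*)\|/R$ of $-\nabla f(x^*)$. Since $N(x^*)$ is closed and $R$ is arbitrary, (i) follows.

(ii) Combine (i) with Lemma 2.3.

(iii) In (8), take for $y$ a feasible point nearest to $x^k$. This gives

$$\|u^k\|_1\big(\eta_k-\omega(d_k)\big)\le\|v^k\|d_k .$$

Here $d_k\le3\kappa\eta_k$ and $\omega(d_k)\le3\kappa\eta_k\omega_0(d_k)=o(\eta_k)$, which proves the bound on the multipliers.

If $u^k=0$ infinitely often, then $\nabla f(x^*)=0$. Otherwise, by Carathéodory's theorem, $v^k/\|u^k\|_1$ is a convex combination of $n+1$ gradients $\nabla_xg(x^k,t_i^k)$ with $g(x^k,t_i^k)\ge\eta_k$. Pass to a subsequence on which the weights, the indices and $\|u^k\|_1$ converge. The limiting indices belong to $T(x^*)$, so $-\nabla f(x^*)\in K(x^*)$. ■

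Part (iii) is a semi-infinite counterpart of the multiplier bound in [5]. Parts (i) and (ii) apply also when the multipliers diverge or (2) has no solution.

## 3. The subproblem

In this section we show that Step 1 can be carried out without any constraint qualification. Let

$$P(x)=f(x)+c\sum_{t\in S}\big(g(x,t)-\eta\big)_+^2 . \tag{9}$$

**PROPOSITION 3.1** *Let $\bar x\in\mathcal F$, and suppose that $X=\{x:f(x)\le f(\bar x)\}$ is bounded. Let $c>0$ satisfy $c\eta^2\ge f(\bar x)-\min f$. Then every $x$ with $P(x)\le f(\bar x)$ and $\|\nabla P(x)\|\le\epsilon$ solves (6) with $u_t=2c(g(x,t)-\eta)_+$. Such points exist. If they are used in Step 1, then Algorithm 2.1 generates an infinite sequence of outer iterates in the compact set $X$.*

*Proof* We have $f(x)\le P(x)\le f(\bar x)$, so $x\in X$. Also

$$c\,(g(x,t)-\eta)_+^2\le f(\bar x)-f(x)\le c\eta^2,$$

so $g(x,t)\le2\eta$ on $S$. The remaining requirements of (6) are immediate. Since $P(\bar x)=f(\bar x)$, the function $P$ has a global minimizer, and this point qualifies. The last assertion follows from Lemma 2.1. ■

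For $\epsilon>0$, gradient descent on $P$ with the Armijo rule, started at $\bar x$, finds such a point in finitely many steps.

The proposition also shows that GCQ cannot be weakened in Theorem 2.1(ii).

**COROLLARY 3.1** *Let Condition A2 hold at $x^*\in\mathcal F$. Then GCQ holds at $x^*$ if and only if $x^*$ is a KKT point for every objective for which it is a limit point of outer iterates of Algorithm 2.1.*

*Proof* One direction is Theorem 2.1(ii). For the other, let $v\in\widehat N(x^*)\setminus K(x^*)$. By [13, Theorem 6.11], there is a $C^1$ function $f$ with $-\nabla f(x^*)=v$ whose unique minimizer over $\mathcal F$ is $x^*$. We make $f$ coercive by adding a nonnegative $C^1$ function that vanishes near $x^*$.

Proposition 3.1 with $\bar x=x^*$ gives bounded outer iterates with $f(x^k)\le f(x^*)$. Their limit points are feasible, so $x^k\to x^*$. But $x^*$ is not a KKT point. ■

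## 4. Convergence rate

The rates in [1, Section 4] concern local minimizers. The following estimate needs no minimality.

**THEOREM 4.1** *Let a subsequence of outer iterates converge to $x^*$. Suppose that $\omega(r)=Lr^{1+\nu}$ is a modulus, where $L>0$ and $0<\nu\le1$, and that (4) holds with $\gamma>1/(1+\nu)$. Then, for large $k$ in the subsequence, there are $y^k\in\mathcal F$ and $w^k\in\widehat N(y^k)$ with*

$$\|y^k-x^k\|\le(\eta_k/L)^{1/(1+\nu)},\qquad\|\nabla f(x^k)+w^k\|\le\epsilon_k+O\big(\eta_k^{\gamma-1/(1+\nu)}\big).$$

*Proof* Put $s_k=(\eta_k/L)^{1/(1+\nu)}$. By (8), $\langle v^k,y-x^k\rangle\le0$ on $\mathcal F\cap B(x^k,s_k)$. Moreover,

$$d_k/s_k\le\kappa(3\eta_k)^\gamma/s_k=O\big(\eta_k^{\gamma-1/(1+\nu)}\big),$$

which tends to zero. Apply Lemma 2.2 with $\alpha=0$, and use $\|\nabla f(x^k)+v^k\|\le\epsilon_k$. ■

This suggests the following measure of accuracy.

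**DEFINITION 4.1** A point $x$ is *$\epsilon$-stationary* if there are $y\in\mathcal F$ and $w\in\widehat N(y)$ with $\|y-x\|\le\epsilon$ and $\|\nabla f(x)+w\|\le\epsilon$.

## 5. Improvement to the basic algorithm

Lemma 2.1 gives no useful bound on the number of added constraints. We now restrict the search to small balls, and count how often problem (3) is solved.

Fix constants $L,G,\kappa\ge1$ and $\Delta>0$. For $\gamma\in[1/2,1]$, let $\mathcal P(n,\gamma)$ be the class of problems (1) with the following properties, where $D=\{x:\varphi(x)\le1\}$.

- The origin is feasible, and $f(0)-\inf_Df\le\Delta$.
- The gradients $\nabla f$ and $\nabla_xg(\cdot,t)$ are $L$-Lipschitz on $\mathbb R^n$, and have norm at most $G$ within distance $1$ of $D$.
- The bound $d(x)\le\kappa\varphi(x)_+^\gamma$ holds on $D$.

A method knows $f$, $\gamma$ and the constants. It learns the constraints only through an *oracle*. Given $x$, the oracle returns a maximizer $t$ of $g(x,\cdot)$ together with the whole function $g(\cdot,t)$.

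Let $0<\epsilon\le1$ and $\alpha=\epsilon/8$. We use one of two parameter choices:

$$\text{(A)}\quad s=\Big(\frac{\epsilon}{32G\kappa L}\Big)^{1/(2\gamma-1)},\quad\theta=4Ls^2\quad(\gamma>1/2);\qquad\quad\text{(B)}\quad s=\frac\alpha L,\quad\theta=\Big(\frac{\alpha s}{G\kappa}\Big)^2 .$$

In both cases

$$s\le\alpha/L,\qquad\theta\le1,\qquad\kappa\theta^\gamma\le\alpha s/G. \tag{10}$$

**ALGORITHM 5.1**

*Initial.* Let $z=0$.

*Step 1.* Let $C=\{y\in B(z,s):\langle\nabla f(z),y-z\rangle\le-\alpha s\}$. If $C$ is empty, return $z$.

*Step 2.* Call the oracle at the following points of $C$, until one has $\varphi(y)\le\theta$.

- (A) Start at any $y\in C$ and test at most $\lceil G^2/(Ls)^2\rceil$ points. After the answer $t$ at $y$, the next point is the projection of $y-\frac{\theta}{2G^2}\nabla_xg(y,t)$ onto $C$.
- (B) Test the points of a maximal $(\theta/G)$-separated subset of $C$.

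*Step 3.* If such a $y$ was found, set $z:=y$ and go to Step 1. Otherwise return $z$.

Search (A) is a relaxation method in the spirit of [14, 15].

**THEOREM 5.1** *On $\mathcal P(n,\gamma)$, Algorithm 5.1 returns an $\epsilon$-stationary point. The number of oracle calls is at most $1+16\Delta/(\epsilon s)$ times*

$$\lceil G^2/(Ls)^2\rceil\quad\text{for (A)},\qquad(1+2Gs/\theta)^n\quad\text{for (B)}.$$

*In particular, for fixed $\gamma>1/2$, choice (A) needs $O(\epsilon^{-(2\gamma+2)/(2\gamma-1)})$ calls, independently of $n$ and $m$.*

*Proof* Every centre satisfies $\varphi(z)\le\theta$, so it lies in $D$. A change of centre lowers $f$ by at least $\alpha s-Ls^2/2\ge\alpha s/2$. Hence there are at most $16\Delta/(\epsilon s)$ changes. A volume comparison bounds the size of the set in (B) by $(1+2Gs/\theta)^n$. This proves the counts.

Next we show that Step 2 succeeds if there is a point $\bar y\in\mathcal F\cap C$. In (B), some test point is within $\theta/G$ of $\bar y$, and there $\varphi\le\theta$. In (A), let $g(y,t)>\theta$. Since $\|y-\bar y\|\le2s$, inequality (7) gives

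$$\langle\nabla_xg(y,t),y-\bar y\rangle>\theta-2Ls^2=\theta/2 .$$

So the next point $y^+$ satisfies

$$\|y^+-\bar y\|^2<\|y-\bar y\|^2-\frac{\theta^2}{4G^2}=\|y-\bar y\|^2-\frac{4L^2s^4}{G^2}.$$

This can happen fewer than $G^2/(Ls)^2$ times in succession.

At termination, therefore, $\mathcal F\cap C$ is empty. By (10), $d(z)\le\alpha s/G\le s/2$. Lemma 2.2 with $x=z$ and $v=-\nabla f(z)$ gives a feasible $y$ with $\|y-z\|\le s\le\epsilon$, and $w\in\widehat N(y)$ with $\|\nabla f(z)+w\|\le8\alpha=\epsilon$. ■

For $\gamma=1$ the order is $\epsilon^{-4}$, as obtained in [8] under Slater-type conditions.

The exponent in Theorem 5.1 tends to infinity as $\gamma\downarrow1/2$. The next theorem shows that no method escapes a deterioration of this kind. Its proof uses a chain of hidden random directions, a device taken from lower bounds such as [16].

**THEOREM 5.2** *Let $L=2$, $G=20$, $\kappa=10^4$, $\Delta=4$ and $\gamma\in[1/2,1]$. With the convention $1/0=\infty$, put*

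$$M=\Big\lfloor\tfrac12\exp\min\Big\{\frac1{2\gamma-1},\frac{n-2}{32}\Big\}\Big\rfloor .$$

*Suppose that a deterministic or randomized method makes fewer than $M$ oracle calls. Then there is a problem in $\mathcal P(n,\gamma)$ on which it returns a $\frac14$-stationary point with probability at most $\frac14$.*

*Proof* We may assume $M\ge1$. Put $r=1/M$ and $b=\lfloor(n-1)/2\rfloor$. Write $x=(p,y)\in\mathbb R\times\mathbb R^{n-1}$, and let $f(x)=-p$.

*The problem.* Fix two disjoint blocks of $b$ coordinates of $y$. Let $a_1,\dots,a_M$ be independent random unit vectors. The vector $a_j$ has independent uniform entries $\pm b^{-1/2}$ in the first block if $j$ is odd, and in the second block if $j$ is even. Its other entries are zero. With $a_0=0$, define

$$Y(p)=\begin{cases}r\cos^2(\pi\tau/2)\,a_j+r\sin^2(\pi\tau/2)\,a_{j+1},&p=(j+\tau)r,\ \ 0\le\tau\le1,\ \ 0\le j<M,\\ \sqrt{r^2+(p-1)^2}\;a_M,&1\le p\le2.\end{cases}$$

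Then $Y$ is $C^1$, $\|Y'\|\le3$, and $Y'$ is $(10/r)$-Lipschitz. The curve $\Gamma=\{(p,Y(p)):0\le p\le2\}$ starts at the origin and lies in $B(0,3)$.

Let $A=[0,1]\times\{0\}$ and $\rho(c)=(r+\operatorname{dist}(c,A))/10$. The constraints are $\|x\|^2-9\le0$ and

$$g(x,c)=\min\{\rho(c),\operatorname{dist}(c,\Gamma)\}^2-\|x-c\|^2\le0,\qquad c\in B(0,5).$$

They all hold on $\Gamma$, and $\varphi\ge0$ everywhere. The oracle breaks ties lexicographically.

*The error bound.* Let $\|x\|\le4$ and $\delta=\operatorname{dist}(x,\Gamma)>0$. We claim that

$$\varphi(x)\ge\delta\max\{\delta,r/10\}/100 . \tag{11}$$

Every point of $A$ is within $r$ of $\Gamma$, so $\rho(x)\ge\delta/10$. Taking $c=x$ proves (11) when $\delta\ge r/10$.

Now let $\delta<r/10$. Let $z\in\Gamma$ be nearest to $x$, and put $\xi=(x-z)/\delta$ and $c=z+r\xi/10$. The optimality of $z$ and the Lipschitz bound on $Y'$ give

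$$\langle\xi,z'-z\rangle\le(5/r)\|z'-z\|^2,\qquad z'\in\Gamma .$$

Hence $\operatorname{dist}(c,\Gamma)=r/10\le\rho(c)$. Thus $g(x,c)=\delta(r/5-\delta)\ge r\delta/10$, and (11) follows.

Since $\varphi>1$ outside $B(0,4)$, we conclude that $\mathcal F=\Gamma$ and $D\subset B(0,4)$. Put $q=1/\gamma$. Then $0\le2-q\le\min\{1,2(2\gamma-1)\}$, and the definition of $M$ gives $(r/10)^{2-q}\ge e^{-2}/10$. By (11),

$$\varphi(x)\ge\delta^q(r/10)^{2-q}/100\ge10^{-4}\delta^q .$$

This is the required error bound. The constants $L$, $G$ and $\Delta$ are checked directly, so the problem belongs to $\mathcal P(n,\gamma)$.

*The stationary points.* At a point of $\Gamma$ with $p<2$, the tangent $(1,Y'(p))$ shows that $\|\nabla f+w\|\ge1/\sqrt{10}>1/4$ for every regular normal $w$. So a $\frac14$-stationary point must lie within $1/4$ of the endpoint $(2,Y(2))$.

*The information in one call.* Suppose that $1\le j\le M$ and that $x=(p,y)$ satisfies

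$$\langle y,a_i\rangle\le\|y\|/2,\qquad j\le i\le M. \tag{12}$$

Let $z=(p',Y)\in\Gamma$ with $p'\ge jr$. Then $Y$ is a nonnegative combination of at most two orthonormal vectors $a_i$ with $i\ge j$. Hence $\langle y,Y\rangle\le\|y\|\|Y\|/\sqrt2$. Also $r\le\sqrt2\|Y\|$ and $\operatorname{dist}(z,A)\le\sqrt2\|Y\|$. Therefore

$$\|x-z\|\ge\|Y\|/\sqrt2\ge\tfrac52\rho(z). \tag{13}$$

The function $\rho$ is $\frac1{10}$-Lipschitz. If both $x$ and $z$ were in $B(c,\rho(c))$, we would have $\|x-z\|\le2\rho(c)\le\frac{20}9\rho(z)$, contrary to (13).

Let $g_j$ be defined like $g$, with $\Gamma$ replaced by its arc $p\le jr$. Then $g_j\ge g$, and $g_j$ depends only on $a_1,\dots,a_j$. If $g_j(x,c)\ge0$, then $x\in B(c,\rho(c))$. This ball then misses the rest of $\Gamma$, so $g_j(\cdot,c)=g(\cdot,c)$. As $\varphi(x)\ge0$, the oracle gives the same answer at $x$ for $g_j$ as for $g$.

*The probability estimate.* Fix the random choices of the method, and regard its output as one more query. Consider the run in which the $j$th call is answered using $g_j$. It has at most $M$ queries, and the $j$th query depends only on $a_1,\dots,a_{j-1}$. By Hoeffding's inequality and a union bound, the probability that for some $j$ the $j$th query violates (12) is at most

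$$M^2\exp(-b/8)\le1/4 .$$

Outside this event, the run coincides with the true run. By (13), its output is then at distance at least $1/\sqrt2$ from the endpoint, so it is not $\frac14$-stationary. Averaging over the random choices of the method, we find $a_1,\dots,a_M$ for which the success probability is at most $1/4$. ■

**COROLLARY 5.1** *Fix $\epsilon\in(0,1/4]$ and constants $L,G,\kappa,\Delta$ at least as large as in Theorem 5.2. Let $\gamma\in[1/2,1]$ and $\mu=\min\{n,1/(2\gamma-1)\}$. Let $N^*$ be the least number of oracle calls with which some method finds an $\epsilon$-stationary point, with probability at least $1/2$, on every problem in $\mathcal P(n,\gamma)$. There are $c_1,c_2>0$, independent of $n$ and $\gamma$, such that for all large $\mu$*

$$\exp(c_1\mu)\le N^*\le\exp(c_2\mu).$$

*Proof* The lower bound is Theorem 5.2. For the upper bound, use the better of (A) and (B) in Theorem 5.1. ■

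## 6. Examples

All examples are in $\mathbb R^2$, with $x^*=0$. The first shows that the shift is needed.

**Example 6.1** Let $f(x)=-x_1-x_2$, $T=[-1,1]\times[0,1]$ and

$$g(x,t)=(1-t_2)\big(x_2-(x_1-t_1)^2\big)+t_2\,x_2\,(x_1^2-x_2^3).$$

Near the origin, $\mathcal F$ is the half-plane $x_2\le0$ and $\varphi\ge x_2$. So (4) holds with $\gamma=1$.

Start the classical method with $T_0=\{(0,1),(1/8,0)\}$. Put $a_{-1}=1/2$, define $a_k>0$ by $a_k+a_k^3=a_{k-1}^3$, and let $x^k=(a_k^3,a_k^2)$. The unique solution of (3) at $x^k$ is $(a_k^3,0)$, with value $a_k^2>0$.

By induction, $x^k$ is feasible for the $k$th subproblem, and its active indices are $(0,1)$ and $(a_{k-1}^3,0)$. Their gradients are $a_k^5(2,-3a_k)$ and $(2a_k,1)$. Since $a_k<1/2$, the vector $-\nabla f=(1,1)$ is a combination of these with positive coefficients. Thus $x^k$ is a KKT point, and even a strict local minimizer, of the subproblem.

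But $x^k\to0$, and the origin is not M-stationary. So [1, Theorem 2.1] is false without an added hypothesis, and the linear error bound does not suffice.

**Example 6.2** This example shows that Condition A1 is sharp. For $a>0$, let

$$f(x)=-ax_1-4x_2,\qquad g(x,t)=x_2^2+tx_1x_2,\qquad T=[-a,a].$$

Then $\mathcal F$ is the $x_1$-axis and $\varphi\ge d^2$, so (4) holds with $\gamma=1/2$. The function $\omega(r)=a^2r^2/4$ is a modulus. Hence $\omega(d)/\varphi\le a^2/4$, which can be made arbitrarily small.

Take $S=\{-a,a\}$ and $x^k=(0,\sqrt{\eta_k})$. The active gradients in (5) are $\sqrt{\eta_k}(\pm a,2)$, and $-\nabla f=\frac32(a,2)+\frac12(-a,2)$. So $x^k$ is a KKT point and a strict local minimizer of (5), with $\varphi(x^k)=\eta_k$.

These outer iterates converge to the origin, which is not M-stationary. Therefore the limit zero in A1 cannot be replaced by any positive bound, and $\gamma>1/2$ cannot be replaced by $\gamma\ge1/2$. Note that all KKT residuals of (1) tend to zero here, since $\|u^k\|_1\eta_k=2\sqrt{\eta_k}$.

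**Example 6.3** This example shows that the integral in Condition A2 is sharp. Let $\beta:[0,\infty)\to[0,1]$ be any continuous, concave, nondecreasing function with $\beta(0)=0$ and $\int_0^1\beta(s)\,ds/s=\infty$. Put

$$\Theta(r)=\int_r^1\frac{\beta(\sigma)}\sigma\,d\sigma,\qquad h_s(r)=r\sin\Theta\big(\sqrt{r^2+s^2}\big),\qquad h=h_0,\quad h(0)=0 .$$

Let $s>0$ and $\varrho=\sqrt{r^2+s^2}$. Concavity gives $\beta(\sigma)/\sigma\le\beta(s)(1/\sigma+1/s)$. Hence

$$|h(r)-h_s(r)|\le\beta(s)\,|r|\Big(\log\frac\varrho{|r|}+\frac{\varrho-|r|}s\Big)\le2s\beta(s).$$

Moreover, $h_s'(r)=\sin\Theta(\varrho)-\beta(\varrho)(r/\varrho)^2\cos\Theta(\varrho)$. Since $\beta'(\varrho)\le\beta(\varrho)/\varrho\le\beta(s)/s$ almost everywhere, $h_s'$ is $(5\beta(s)/s)$-Lipschitz. Also $|h_s'|\le2$.

Let $f(x)=-x_2$, $T=[0,1]$, $g(x,0)=0$ and

$$g(x,s)=\frac s{\beta(s)}\big(x_2-h_s(x_1)\big)-2s^2,\qquad0<s\le1 .$$

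The divergence of the integral forces $s/\beta(s)\to0$, so $g$ and $\nabla_xg$ are continuous. The estimates above show that $\mathcal F=\{x:x_2\le h(x_1)\}$ and that $\omega(r)=5r^2/2$ is a modulus. They also show that $\varphi(x)\le\omega(s)$ implies $d(x)\le7s\beta(s)$. Thus A1 holds, and A2 holds with $7\beta$ except for the finiteness of the integral. The origin is not B-stationary, because $(1,1)$ is tangent to $\mathcal F$ there.

It remains to construct a run that converges to the origin. Let $[r_k',r_k]$ be the interval on which $2k\pi\le\Theta\le(2k+1)\pi$. Put $C_k=[r_k',r_k]\times[-r_k,2r_k]$, and let $y^k$ minimize $f$ over $\mathcal F\cap C_k$. Then $f(y^k)<0$, while $f\ge0$ on $\mathcal F\cap\partial C_k$.

By compactness, there are a finite set $S_k\subset T$ and $\eta_k\in(0,2^{-k})$ such that $\max_{t\in S_k}g(x,t)>2\eta_k$ at every $x\in\partial C_k$ with $f(x)\le f(y^k)$. Let $S\supset S_k$ and $\eta=\eta_k$, and minimize (9) over $C_k$ with $c$ large. As in Proposition 3.1, the minimizer has $f\le f(y^k)$ and $g\le2\eta_k$ on $S$. It is therefore interior to $C_k$, and it solves (6).

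Starting iteration $k$ with $S=S_k$ and using Lemma 2.1, we obtain outer iterates $x^k\in C_k$. They converge to the origin.

**Example 6.4** Finally, Theorem 2.1(ii) gives KKT points in cases not covered by [3–6]. Take the three constraints

$$-x_1\le0,\qquad x_2-x_1^2\le0,\qquad x_1x_2\le0 .$$

Then $\mathcal F=\{x_1\ge0,\ x_2\le0\}$, and GCQ holds at the origin. Clearly $-x_1\le\varphi$. For $x_2>0$ there are three cases:

- if $x_1^2\le x_2/2$, then $x_2\le2\varphi$;
- if $x_1>\sqrt{x_2/2}$, then $x_2^{3/2}\le\sqrt2\varphi$;
- if $x_1<-\sqrt{x_2/2}$, then $x_2\le2\varphi^2$.

So (4) holds with $\gamma=2/3$, and Theorem 2.1(ii) applies to every objective.

At $(a,a^2)$ with $a>0$ we have $d=a^2$ and $\varphi=a^3$. Hence the linear error bound and MFCQ fail. The cone-continuity property fails too, because the third gradient at $(0,a)$ is a positive multiple of $(1,0)\notin K(0)$.

## 7. Conclusions

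A vanishing shift of the right-hand side makes the convergence of the exchange method independent of multiplier bounds. For constraints with Lipschitz gradients, a local error bound with exponent above $1/2$ makes a limit point of the outer iterates B-stationary. GCQ is then exactly what is needed for the KKT conclusion. The exponent $1/2$ is sharp for this method, and it is also the threshold for dimension-free complexity in the oracle model of section 5.

Our complexity bounds match only at fixed accuracy, and only up to a constant in the exponent. We do not know whether the power of $\epsilon$ in Theorem 5.1 is optimal.
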